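# Information Aversion in Nonmyopic Active Search with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmyopic active search policies score a query by estimating what the rest of the budget will earn. For multiclass search with concave rewards, Nguyen and Garnett (2023) compute this estimate from marginal label probabilities, obtaining the policy DAS. We show that the estimate can make information look harmful, and we determine the cost. Suppose all target classes share an increasing concave reward $f$. Let $T$ be the budget and $U(t)$ the largest utility of $t$ targets, scaled so that $U(1)=1$. The greedy one-step policy has approximation ratio at most $2U(T)$. For every nonlinear $f$, the worst-case ratio of DAS is $\Theta(T\,U(T))$. For the square root it is exactly $U(1)+\dots+U(T)$, the worst possible for a policy whose last query is greedy. For sublinear $f$, the ratio $\Omega(T\,U(T))$ holds for every constant-depth rollout whose estimate uses only marginals and is accurate to a constant factor on independent labels. Pairwise marginals remove the factor $T$: we give an estimate with constant accuracy on independent labels whose rollout has ratio at most $3U(T)$ on every prior.

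## 1 Introduction

A screening campaign must spread a few expensive experiments over a large pool of candidates. *Active search* (Garnett et al., 2012) treats this as a Bayesian decision problem. The optimal policy is hard to approximate (Jiang et al., 2017), so practical methods use approximate lookahead. The policy ENS, for example, scores a query as if all remaining queries would follow in one batch.

Nguyen and Garnett (2023) extended this approach to several target classes with diminishing returns. They ruled out a constant approximation ratio in polynomial time and proposed *diversity-aware active search* (DAS). It ignores the dependence among labels in the imagined batch and bounds the batch's utility by Jensen's inequality. Their greedy batch attains a $1-1/e$ fraction of the best value of this surrogate. We ask what guarantee the resulting policy can have, and how much a better surrogate could improve it.

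The difficulty is visible in a small example. One target has been found, the reward is $\log(1+m)$, and a large cluster has hit probability $1/2$. A query there would move this probability to $2/3$ or $1/3$. With $b$ further queries to come, DAS scores the query as
$$\tfrac12\log(3+2b/3)+\tfrac12\log(2+b/3).$$
It scores a point *known to be negative* as $\log(2+b/2)$, which is larger for every $b\ge17$. The surrogate is concave in the probabilities, so learning about them lowers its expectation. The wasted query changes no beliefs, and the same choice is made again.

We show that this *information aversion* makes the worst-case ratio of DAS a factor of order $T$ larger than the guarantee of the one-step policy, for every nonlinear reward. We then extend the lower bound to deeper lookahead and to arbitrary estimates built from marginals. For logarithmic and power rewards, and effective horizons up to $T^{1-\eta}$, we match the bound up to constants. Finally, we show that pairwise marginals avoid the loss. The lower bounds place no limit on computation, and in each of them the one-step policy is the competitor that wins.

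## 2 Problem Definition

A finite pool has labels in $[C]$, where $C\ge3$. Class 1 is negative, and members of the other classes are *targets*. The labels have a joint prior, and $p_c(x\mid\mathcal D)$ is the exact posterior probability of class $c$. A *null point* is negative with probability one. A policy makes $T$ queries, starting with no labels unless stated otherwise. The data set after $t$ queries is $\mathcal D_t$.

A data set with $m_c$ members of class $c$ has utility
$$u(\mathcal D)=\sum_{c>1}f(m_c).$$
Throughout, $f:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and concave, with $f(0)=0$ and $f(1)=1$. The main examples are the *logarithmic* reward $\log_2(1+x)$ and the *power* rewards $x^a$, $0<a<1$.

The *value* of a policy is $\mathbb E\,u(\mathcal D_T)$, and $\mathrm{OPT}$ is the largest value. The *ratio* of a policy is the supremum of $\mathrm{OPT}/\text{value}$ over instances with the given $f$, $C$ and $T$. All results hold for any tie-breaking rule.

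Let $U(t)$ be the largest utility of $t$ targets, and put
$$S(T)=\sum_{t=1}^T U(t).$$
Since $U$ is concave, $TU(T)/2\le S(T)\le TU(T)$.

### 2.1 The Policies

The *one-step* policy queries an unlabeled point maximizing
$$\Delta(x\mid\mathcal D)=\sum_{c>1}p_c(x\mid\mathcal D)\,[f(m_c+1)-f(m_c)].$$
We write $\Delta^*(\mathcal D)$ for the maximum.

DAS uses the surrogate
$$\bar u(X\mid\mathcal D)=\sum_{c>1}f\Big(m_c+\sum_{z\in X}p_c(z\mid\mathcal D)\Big).$$
Let $J_b(\mathcal D)$ be its value on a greedily built batch of $b$ unlabeled points. When $b$ queries will remain after the current one, DAS maximizes the score $\mathbb E_y\,J_b(\mathcal D\cup\{(x,y)\})$ over $x$. Its last query therefore maximizes $\Delta$.

### 2.2 Two Benchmarks

Let $H$ be the largest prior probability that a fixed set of $T$ points contains a target. The following elementary facts are proved in Appx. A.

**Observation 2.1.**

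(a) $\mathrm{OPT}\le H\,U(T)$.

(b) A policy of value $A$ has $\mathbb E\,\Delta^*(\mathcal D_t)\ge(H-A)/T$ for $0\le t<T$. In particular, the one-step policy has ratio at most $2U(T)$.

(c) Every policy whose last query maximizes $\Delta$ has ratio at most $S(T)$.

Part (c) applies even to a policy that throws away its first $T-1$ queries.

## 3 Information Aversion in DAS

### 3.1 Exchangeable Labels

The behavior in our opening example occurs whenever an exchangeable region has uncertain class proportions and the alternatives are null.

**Theorem 3.1.** *Let $f$ be logarithmic or a power. Let the pool consist of $T$ null points and a region of at least $T$ points. Given the initial data, suppose the region's labels are i.i.d. from a random distribution $\theta$ on $[C]$, where $\theta_c$ is not almost surely constant for some $c>1$.*

*There is a $t_0$, depending only on $f$, the law of $\theta$ and the initial counts, such that DAS queries only null points while more than $t_0$ queries remain. As $T\to\infty$, the value of DAS stays bounded, while the one-step policy has value $\Theta(f(T))$.*

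Exact null points are not needed. Consider the $k$-nearest-neighbor model used by Nguyen and Garnett:
$$p_c(x\mid\mathcal D)=\frac{\gamma_c+\#\{\text{labeled neighbors of class }c\}}{1+\#\{\text{labeled neighbors}\}}.$$
Set $\gamma_c=\gamma$ for $c>1$ and $\gamma_1=1-(C-1)\gamma$. If the neighbor graph is a disjoint union of cliques, these are the exact posteriors of independent Pólya urns.

**Proposition 3.2.** *Take $T+1$ cliques of size $k+1$, draw labels from this model, and start from one labeled class-2 point. Fix $k,T,C$ and let $\gamma\to0$. The expected number of new targets found by the one-step policy tends to $\min\{k,T\}/2$. For DAS it is at most $17/2+o(1)$ under the logarithmic reward and at most $16+o(1)$ under the square root.*

Both proofs are in Appx. B.

### 3.2 The Worst Case

**Theorem 3.3.** *For all $T\ge1$ and $C\ge3$:*

*(a) If $f'(0+)=\infty$, the ratio of DAS is exactly $S(T)$.*

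*(b) If $f$ is not linear, the ratio of DAS lies between $\beta_fS(T)$ and $S(T)$, where $\beta_f>0$ depends only on $f$.*

*Both lower bounds remain true with the value of the one-step policy in place of $\mathrm{OPT}$.*

The construction adds a rare scenario, which we call a *bubble*, in which every non-null point is a target. Marginals cannot distinguish this small chance of many targets from many small independent chances, so the surrogate overvalues it. Any useful query is likely to rule the bubble out, and DAS therefore postpones all of them. The proof is in Appx. C.

For fixed $C$, the ratio is $\Theta(T\log T)$ under the logarithm. Under the square root it is $(\tfrac23+o(1))\sqrt{C-1}\,T^{3/2}$. The case $T=2$ also shows that DAS need not be optimal at the second-to-last step, contrary to a remark of Nguyen and Garnett.

For linear $f$, DAS is ENS and has ratio at most $T$ (Appx. A). Adding any positive multiple of $\log(1+x)$ to a linear reward raises the ratio to $\Theta(T^2)$.

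## 4 The Limits of Mean-Field Lookahead

One might try to repair DAS by dropping Jensen's inequality or by looking further ahead. We now consider both changes together.

A *continuation estimate* $W_b(\mathcal D)$ predicts the gain from $b$ more queries, with $W_0=0$. Its *depth-$\ell$ rollout* acts as follows when $t$ queries remain. It sets $j=\min\{\ell,t\}$ and finds an adaptive plan of $j$ queries maximizing $\mathbb E[u(\mathcal D')+W_{t-j}(\mathcal D')]$, where $\mathcal D'$ is the resulting data set. It makes the first query of this plan and then replans.

The estimate is *mean-field* if it is a function of $b$, the counts $m_c$ and the marginals of the unlabeled points. Let $G_b(\mathcal D)$ be the largest expected gain of a batch of at most $b$ points if the labels were independent with these marginals. The estimate has *distortion* $K$ if, for some $K_1,K_2\ge1$ with $K_1K_2\le K$,
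$$G_b/K_1\le W_b\le K_2\,G_b\tag{1}$$
whenever the labels are independent. A mean-field estimate then satisfies (1) on every instance, since any marginals can be realized by independent labels. For example, $W=G$ has distortion 1.

### 4.1 Hardness of Approximation

For $K\ge1$, define
$$h(K)=\max\{t\in[T]:t\le Kf(t)\}.$$
Until it reaches $T$, this is $\Theta(K\log2K)$ for the logarithm and $\Theta(K^{1/(1-a)})$ for $x^a$.

**Theorem 4.1.** *Fix $f$ and $\eta\in(0,1)$, and put $r=\lceil2/\eta\rceil$. Let $T$ be sufficiently large in terms of $f$ and $\eta$. Suppose $\ell,K\ge1$ satisfy*
$$s:=\max\{2\ell,\,h(8K)\}\le T^{1-\eta}.$$
*There is one instance, with $O(CT^{r+1})$ points, on which every rollout of depth at most $\ell$ with a mean-field estimate of distortion $K$ spends its first $T-s$ queries on null points. The value of the one-step policy exceeds that of each such rollout by a factor of at least*
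$$\frac{T\,U(T)}{48r(r+1)\,s}.$$

If $f(t)/t\to0$ and $\ell,K$ are constant, this factor is $\Omega(TU(T))$. The proof, in Appx. D, combines a bubble with targets that cannot be reached in the last $s$ queries. The dependence on both parameters is right.

**Theorem 4.2.**

*(a) For $\ell\le T$, the depth-$\ell$ rollout of $G$ has ratio at most $(1+T/\ell)U(T)$.*

*(b) For logarithmic or power $f$ and $K\ge4$, some depth-one mean-field rollout of distortion $K$ has ratio at most $(1+2T/h(K/4))U(T)$.*

For these rewards, scaling $K$ by a constant changes $h(K)$ by at most a constant factor. Applying Theorem 4.1 with $\eta/2$ gives the following.

**Corollary 4.3.** *Let $f$ be logarithmic or a power, and suppose $\ell+h(K)\le T^{1-\eta}$. The best ratio of a mean-field rollout with depth at most $\ell$ and distortion $K$ is*
$$\Theta\!\left(\frac{T\,U(T)}{\ell+h(K)}\right),$$
*with constants depending only on $f$ and $\eta$.*

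### 4.2 Pairwise Marginals Suffice

For a batch $X$, let $N_c$ count its members of class $c$. Write
$$\sigma_m(\tau)=\frac{f(m+\tau)-f(m)}{\tau},$$
and define
$$W^{\rm pair}_b(\mathcal D)=\frac14\sup_{|X|\le b,\ \tau_c\ge1}\ \sum_{c>1}\sigma_{m_c}(\tau_c)\,\mathbb E\Big[N_c-\frac{N_c^2}{2\tau_c}\,\Big|\,\mathcal D\Big].$$
This uses only the marginals of single points and pairs. The expression inside the supremum is linear in the posterior, so the estimate is convex in it.

**Theorem 4.4.** *For every $f$, the estimate $W^{\rm pair}$ has distortion 16. Its depth-one rollout has ratio at most $3U(T)$ on all priors, and at most 3 on independent labels.*

The proofs of Theorems 4.2 and 4.4 are in Appx. E. We also explain there how to keep both ratio bounds of Theorem 4.4 in polynomial time.

## 5 Related Work

Garnett et al. (2012) showed that longer exact lookahead can be arbitrarily better than shorter lookahead. Jiang et al. (2017) and Nguyen and Garnett (2023) proved hardness for policies with polynomially many inference calls, and Jiang et al. (2019) did so for a minimum-cost variant. Our clumps of targets, and the use of other labels to encode their location, come from these constructions. Those results do not separate one efficient policy from another. We know of no earlier worst-case analysis of DAS or of mean-field rollouts for concave search utilities.

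The link between convexity and the value of information goes back to Blackwell (1953). Wakker (1988) showed that departures from expected utility can cause information aversion, and Eliaz and Spiegler (2006) study such attitudes for utilities that depend on beliefs. We owe the qualitative mechanism to this literature. Our contribution is to identify it in active search and to give tight bounds on its cost. Merlis (2026) shows a different failure of receding-horizon control, in reinforcement learning with lookahead information.

Barman et al. (2021) give tight guarantees for concave coverage by comparing a concave reward with its Poisson average. That work concerns a single batch. Our upper bounds combine the sequential-improvement argument for rollouts (Bertsekas et al., 1997) with standard greedy analysis (Nemhauser et al., 1978; Golovin and Krause, 2011). The two estimates in Appx. E follow the chord bound of Edmundson and Madansky (Madansky, 1959) and the second-moment bound of Chung and Erdős (1952).

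## 6 Conclusion

Under diminishing returns, lookahead computed from marginals can prefer a wasted query to an informative one. For DAS this costs a factor of order $T$ beyond the one-step guarantee, and pairwise marginals are enough to avoid that cost.

Our examples have very low background hit rates. They do not contradict the good performance of DAS on published benchmarks, and we have not tested the pairwise policy empirically. The tradeoff of Corollary 4.3 remains open when $\ell+h(K)=T^{1-o(1)}$.

## Appendix A: The Benchmarks

*Proof of Observation 2.1.* Take a deterministic optimal policy. Until its first hit, it queries a fixed sequence of $T$ points. It therefore finds a target with probability at most $H$, which proves (a).

For (b), let $O$ attain $H$. If $\mathcal D_t$ contains no target, then $\Delta(x\mid\mathcal D_t)$ is the probability that $x$ is a target. A union bound gives
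$$T\Delta^*(\mathcal D_t)\ge\Pr(O\text{ contains a target}\mid\mathcal D_t).$$
The probability that $\mathcal D_t$ contains a target is at most $A$, because one target has utility 1. Taking expectations proves the inequality. For the one-step policy, $A=\sum_t\mathbb E\Delta^*(\mathcal D_t)\ge H-A$, and (a) gives the ratio.

For (c), let $x^*$ have the largest prior target probability $p^*$. The optimal policy makes its first hit at step $i$ with probability at most $p^*$, and then earns at most $U(T-i+1)$. Hence $\mathrm{OPT}\le p^*S(T)$. If the given policy has no hit before its last query, that query is conditionally at least as likely to be a target as $x^*$. The policy thus finds a target with probability at least $p^*$. ∎

For linear $f$, $J_b$ is the current utility plus the $b$ largest target probabilities. Querying a member of the best batch of $b+1$ points scores at least $J_{b+1}(\mathcal D)$. By induction DAS has value at least $J_T(\varnothing)\ge H$, so its ratio is at most $T$.

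## Appendix B: Exchangeable Labels

*Proof of Theorem 3.1.* Suppose only null points have been queried. Put $p_c=\mathbb E\theta_c$, and let $p'_c$ be the predictive probability after one label from the region. It takes finitely many values and has mean $p_c$. If $\operatorname{Var}\theta_c>0$, it is not constant, since label $c$ gives $p'_c=\mathbb E\theta_c^2/p_c>p_c$.

The score of a region point minus that of a null point is at most
$$\sum_{c>1:\ p_c>0}\big[\mathbb E f(m_c+1+bp'_c)-f(m_c+bp_c)\big].$$
For the logarithm, this tends to $\sum_c\mathbb E\log_2(p'_c/p_c)\in[-\infty,0)$ as $b\to\infty$. For $x^a$, dividing by $b^a$ gives the limit $\sum_c[\mathbb E(p'_c)^a-p_c^a]<0$. Both strict inequalities follow from strict concavity. Thus null points win for all $b\ge t_0$, with $t_0$ independent of $T$.

The one-step policy stays in the region as long as a further target is possible. Its value is therefore the expected utility after $T$ region labels. Some $\theta_c$ with $c>1$ is bounded away from zero with positive probability, so the law of large numbers gives value $\Theta(f(T))$. ∎

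*Proof of Proposition 3.2.* First set $\gamma=0$. Points outside the seeded clique are null. Inside it, class 2 has probability $1/2$, which one label changes to $2/3$ or $1/3$.

Suppose DAS has not yet queried this clique. If $b\ge k$, a null point scores $f(1+k/2)$, while a clique point scores
$$\tfrac12f\big(2+2(k-1)/3\big)+\tfrac12f\big(1+(k-1)/3\big).$$
The two arguments are distinct and average to $1+k/2$, so the null point wins strictly.

If $b<k$, the null point wins when
$$f(1+b/2)>\tfrac12f(2+2b/3)+\tfrac12f(1+b/3).$$
For the logarithm this reads $b^2-12b-72>0$, which holds for $b\ge17$. For the square root it reads $(1+b/2)/(1+b/3)>(3+2\sqrt2)/4$, which holds for $b\ge32$.

DAS therefore makes at most 17 or 32 draws from the urn, respectively. The one-step policy makes $\min\{k,T\}$ draws. The first $j$ draws contain $j/2$ targets on average.

Now let $\gamma\to0$. There are finitely many histories, and those impossible at $\gamma=0$ have total probability $o(1)$. On the others, all posteriors converge. For small $\gamma$, each greedy batch choice is also a greedy choice at $\gamma=0$, where all such batches have the same value. Hence the scores converge, and the strict preferences above persist. ∎

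## Appendix C: The Worst Case of DAS

The upper bounds in Theorem 3.3 are Observation 2.1(c). Let $U_0(t)$ be the largest utility of $t$ targets from classes $3,\dots,C$. Deleting the least valuable class from an optimal allocation shows that $U_0(t)\ge U(t)/2$.

Both instances have $T$ null points and $T$ *clumps*. Each clump point has an assigned target class. For each clump there is a scenario of probability $p$ in which its points take their assigned classes and all other points are negative. A bubble scenario has probability $q$. With the remaining probability, every point is negative. We take $p$ sufficiently small after fixing all other parameters.

*Proof of (a).* Each clump has $T$ points assigned to each target class. In the bubble, every clump point takes its assigned class. Set $q=\delta p$ for a fixed $\delta>0$.

Suppose only null points have been queried and $b\ge1$. Define
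$$F(\lambda)=\max\Big\{\sum_{c>1}f(n_c\lambda):\ n_c\in\mathbb Z_{\ge0},\ \sum_cn_c=b\Big\}.$$
Every clump point has probability $\lambda_1=p+q$ of its assigned class. Greedy allocation is exact for a separable concave objective, so a null point scores $F(\lambda_1)$.

A negative label on a clump point rules out the bubble. Every target probability is then at most $\lambda_2=p/(1-p-q)$. A clump point therefore scores at most
$$\lambda_1(C-1)f(T)+F(\lambda_2).$$
For small $p$ we have $\lambda_1-\lambda_2\ge\delta p/2$. Let $f'$ denote the right derivative. Evaluating $F(\lambda_1)$ at an allocation optimal for $\lambda_2$ gives
$$F(\lambda_1)-F(\lambda_2)\ge\tfrac12\delta p\,f'(T\lambda_1).$$
Since $f'(0+)=\infty$, this exceeds $\lambda_1(C-1)f(T)$ for small $p$. Thus DAS spends $T-1$ queries on null points and has value $p+q$.

The one-step policy tries a new clump after every miss. After a hit, it collects certain targets in an optimal class order. If the active clump is the $i$th one tried, it earns $U(T-i+1)$. Its value is at least $pS(T)$, which is $S(T)/(1+\delta)$ times that of DAS. Let $\delta\to0$. ∎

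*Proof of (b).* By (a), we may assume $d=f'(0+)<\infty$. Then $f(x)\le dx$. Since $f$ is not linear, $\lim_{x\to\infty}f(x)/x<d$. Choose $\zeta>0$ and an integer $b_0\ge1$ such that
$$f(b+1)\le(d-3\zeta)b\qquad\text{for all }b\ge b_0.$$
Each clump now has $T$ points assigned to each class $3,\dots,C$. In the bubble, every clump point has class 2. Set $q=\kappa p$, where $\kappa=3d/\zeta$.

Suppose only null points have been queried and $b\ge b_0$. The greedy batch consists of clump points, so for small $p$ a null point scores at least $f(bq)\ge(d-\zeta)bq$.

For a clump point, split according to whether its label is 2, another target class, or negative. Its score is at most
$$qf(b+1)+pd(b+1)+dbp\ \le\ (d-3\zeta)bq+3dbp\ =\ (d-2\zeta)bq.$$
Thus DAS uses at most $b_0$ queries on clumps. Its value is at most
$$qf(b_0)+b_0p\,U(b_0)\le(\kappa b_0+b_0^2)p.$$
As before, the one-step policy has value at least $p\sum_{t\le T}U_0(t)\ge pS(T)/2$. Take $\beta_f=1/(2\kappa b_0+2b_0^2)$. ∎

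## Appendix D: Hardness for Mean-Field Rollouts

We prove Theorem 4.1. Set $L=\lfloor T/(2r)\rfloor$. Since $(1-\eta)(r+1)<r-1$, all sufficiently large $T$ satisfy
$$L\ge\frac T{4r},\qquad s<T,\qquad s^{r+1}\le L^{r-1},\qquad L\,[f(r+1)-f(r)]>1.$$
Define
$$\varepsilon=\frac1{32Kr(r+1)},\qquad p=\frac{(r+1)\varepsilon}{L},\qquad q=8Kp.$$
Then $Tq\le1$ and $q+\varepsilon\le1$.

The pool contains $T$ null points and $r$ *lists* of $L$ points each. For each address $a\in[L]^r$ it also contains a clump, with $T$ points assigned to each class $3,\dots,C$. There are three scenarios.

- **Bubble**, with probability $q$. Every non-null point has class 2.
- **Maze**, with probability $\varepsilon$. An address $a$ is drawn uniformly. Point $a_i$ of list $i$ has class 3, and the points of clump $a$ take their assigned classes. All other points are negative.
- **Empty**, otherwise. Every point is negative.

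**Observation D.1.** *In the maze, a strategy making $j$ queries finds the target of any given list with probability at most $j/L$. If $j\le s$, it reaches the active clump with probability at most $1/L$.*

*Proof.* We may assume the strategy is deterministic. Fix all coordinates except $a_i$. Until the strategy finds the target of list $i$ or the active clump, its answers do not depend on $a_i$. Each query produces such a find for at most one value of $a_i$. This proves the first claim.

Before reaching the active clump, the strategy sees only negatives and at most $r$ class-3 labels. The times of these labels, together with the time at which it reaches the clump, determine its run and hence $a$. There are at most $j^{r+1}$ such sets of times. The probability is therefore at most $s^{r+1}/L^r\le1/L$. ∎

**The rollout waits.** We use only $s\ge2\ell$, so let $\ell$ be the rollout's actual depth. Suppose only null points have been queried and $t>s$ queries remain. Put $b=t-\ell\ge t/2$.

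Every non-null point is a target with probability at least $q$, and $bq\le1$. By (1), a plan consisting only of null points scores at least
$$\frac{1-(1-q)^b}{K_1}\ge\frac{bq}{2K_1}\ge\frac{tq}{4K_1}.\tag{2}$$

Null labels are deterministic, so any other plan queries a non-null point with certainty. It thereby learns whether the bubble holds. By (1), its score is at most $K_2\,\mathbb E[u(\mathcal D')+G_b(\mathcal D')]$. The bubble contributes at most $qf(t)$ to this expectation.

Outside the bubble, bound utility gains by numbers of targets. The expected number of targets in a batch depends only on marginals, so it is the same under independence as under the true posterior. The remaining contribution is thus at most $\varepsilon$ times the expected number of targets, in the maze, in the plan and the batch attaining $G_b(\mathcal D')$.

These at most $t$ points contain at most $rt/L$ list targets in expectation. Each point is also the last query of a strategy of length at most $\ell+1\le s$, so it lies in the active clump with probability at most $1/L$. The contribution is therefore at most $\varepsilon(r+1)t/L=pt$.

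Since $t>h(8K)$, we have $f(t)<t/(8K)$. The plan's score is at most
$$K_2\,[qf(t)+pt]<\frac{K_2\,tq}{4K}\le\frac{tq}{4K_1}.$$
Comparison with (2) shows that the first $T-s$ queries are null.

By Observation D.1, the last $s$ queries earn at most $qf(s)+ps$. Also $8Kf(s)\le8Kf(s+1)<s+1\le2s$. The rollout's value is therefore at most
$$3ps\le12r(r+1)\,\varepsilon s/T.\tag{3}$$

**The one-step policy does not wait.** Its first query is a list point, which settles whether the bubble holds. Consider its run in the maze.

We claim that it scans one list at a time until it has found $r-1$ list targets. Suppose at least two list targets remain unfound. Let the current list have $L'\le L$ unscanned points, and let $w$ be the posterior probability of the maze. Each of these points has gain at least $[f(r+1)-f(r)]\,w/L'$. This exceeds $w/(L'L)$, which bounds the gain of any clump point. When $L'<L$, they also have larger gain than points in untouched lists. The claim follows by induction.

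Only one coordinate of $a$ is then unknown. Every query with positive gain either reveals that coordinate or eliminates one of its values. Thus $a$ is known after at most $rL\le T/2$ queries. The remaining queries collect certain targets in an optimal class order.

The one-step value is therefore at least $\varepsilon U_0(\lceil T/2\rceil)\ge\varepsilon U(T)/4$, with $U_0$ as in Appx. C. Dividing by (3) proves the theorem. ∎

## Appendix E: The Upper Bounds

A *certificate* consists of a set $X$ of unlabeled points and, for each $c>1$, a number $\tau_c\ge1$ and a concave function $\psi_c$ on $\{0,\dots,|X|\}$. We require
$$\psi_c(0)=0,\qquad\psi_c(N)\le\min\{N,\tau_c\}.$$
Its value is
$$B=\sum_{c>1}\sigma_{m_c}(\tau_c)\,\mathbb E[\psi_c(N_c)\mid\mathcal D].$$
Concavity gives $\sigma_m(\tau)\min\{N,\tau\}\le f(m+N)-f(m)$. Hence $B$ is at most the expected gain of $X$, under any prior.

We use two families, both closed under deleting points from $X$.

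- **Chord certificates:** $\psi_c(N)=N$, with $\tau_c\ge\max\{1,|X|\}$.
- **Pairwise certificates:** $\psi_c(N)=N-N^2/(2\tau_c)$.

For either family, let $W_b$ be one quarter of the supremum of $B$ over its certificates with $|X|\le b$. The second family gives $W^{\rm pair}$.

**Lemma E.1.** *Let $b\ge1$, let $x$ maximize $\Delta(\cdot\mid\mathcal D)$, and put $\mathcal D'=\mathcal D\cup\{(x,y)\}$. For either family,*
$$\mathbb E_y\,[u(\mathcal D')+W_{b-1}(\mathcal D')]\ \ge\ u(\mathcal D)+W_b(\mathcal D)+\tfrac12\Delta^*(\mathcal D).$$

*Proof.* Take a certificate with $|X|\le b$ and value $B$. Delete $x$ if $x\in X$. Otherwise delete any point, if there is one. The increments of $\psi_c$ are at most 1, and $\sigma_m(\tau)\le f(m+1)-f(m)$. Deleting a point $z$ therefore costs at most $\Delta(z\mid\mathcal D)\le\Delta^*(\mathcal D)$.

Now observe $y$ and evaluate the shortened certificate at $\mathcal D'$. By the tower rule, its expected value changes only through the coefficients. When $y=c>1$, the coefficient $\sigma_{m_c}(\tau_c)$ falls to $\sigma_{m_c+1}(\tau_c)$. Since $\psi_c\le\tau_c$, the loss is at most
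$$\tau_c\,[\sigma_{m_c}(\tau_c)-\sigma_{m_c+1}(\tau_c)]\le f(m_c+1)-f(m_c).$$
The expected loss is thus at most $\Delta(x\mid\mathcal D)=\Delta^*(\mathcal D)$.

It follows that $\mathbb E\,W_{b-1}(\mathcal D')\ge(B-2\Delta^*(\mathcal D))/4$. Take the supremum over certificates and add $\mathbb E\,u(\mathcal D')=u(\mathcal D)+\Delta^*(\mathcal D)$. ∎

The rollout's chosen query scores at least as much as $x$. If it uses one family for $W_0,\dots,W_j$, we can sum the lemma over its last $j$ steps. Its value $A$ then satisfies
$$A\ge\frac12\sum_{t=T-j}^{T-1}\mathbb E\,\Delta^*(\mathcal D_t)\ge\frac{j}{2T}(H-A),\tag{4}$$
by Observation 2.1(b). By Observation 2.1(a), its ratio is at most $(1+2T/j)U(T)$.

*Proof of Theorem 4.4.* Taking $j=T$ gives the ratio $3U(T)$.

Suppose the labels are independent. After observing $\mathcal D_t$, run the optimal policy from its beginning. Each query to a new point gains at most $\Delta^*(\mathcal D_t)$ in conditional expectation. Hence $\mathrm{OPT}\le A+T\,\mathbb E\Delta^*(\mathcal D_t)$. The first inequality in (4) gives $A\ge(\mathrm{OPT}-A)/2$, so the ratio is at most 3.

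For the distortion, fix a batch and a class. Put $\lambda=\mathbb EN$, $\tau=1+\lambda$ and $g(n)=f(m+n)-f(m)$. Independence gives $\mathbb EN^2\le\lambda(1+\lambda)$, so $\mathbb E[N-N^2/(2\tau)]\ge\lambda/2$. Considering $\lambda\le1$ and $\lambda\ge1$ separately,
$$\mathbb E\,g(N)\le\min\{\lambda g(1),\,g(\lambda)\}\le2\lambda\,\sigma_m(\tau).$$
Some certificate therefore captures a quarter of the batch's expected gain. Thus $G_b/16\le W_b^{\rm pair}\le G_b/4$. ∎

The two ratio bounds do not require computing the supremum. As in fortified rollout (Bertsekas et al., 1997), keep one incumbent certificate, initially empty. For each candidate query and label, use the better of the shortened incumbent and a fresh certificate, such as a greedy batch with $\tau_c=1+\mathbb EN_c$. The proof of Lemma E.1 uses only the shortened incumbent, so (4) still holds. This version takes polynomial time given posterior access.

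*Proof of Theorem 4.2.* For (a), the rollout acts optimally during its last $\ell$ queries. One available plan queries the unlabeled members of a uniformly random $\ell$-subset of the set $O$ attaining $H$. If no target has been found, this finds one with probability at least $(\ell/T)\Pr(O\text{ contains a target}\mid\mathcal D_{T-\ell})$. Hence $A\ge(\ell/T)(H-A)$, and Observation 2.1(a) gives the ratio.

For (b), put $j=h(K/4)$. Use chord certificates for $b\le j$, and $W_b=G_b$ for $b>j$. This estimate is mean-field, and (4) gives the ratio. It remains to check the distortion for $1\le b\le j$.

For logarithmic and power rewards, $f'$ is log-convex. The increments $w_i=f(i)-f(i-1)$ are then log-convex too, so $w_{m+i}/w_{m+1}\ge w_i/w_1=w_i$. Summing over $i\le b$ yields
$$\sigma_m(b)\ge\frac{f(b)}{b}\,\sigma_m(1).$$
The gain of a batch $X$ is at most $\sum_{z\in X}\Delta(z\mid\mathcal D)$. Taking $\tau_c=b$, and using that $t/f(t)$ is nondecreasing, we obtain
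$$G_b\ \ge\ W_b\ \ge\ \frac{f(b)}{4b}\,G_b\ \ge\ \frac{G_b}{K}.\qquad∎$$
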